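# Exponential lower bounds for reaching a Nash equilibrium in ordinal and weighted potential games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how long it takes to reach an $\epsilon$-Nash equilibrium in a potential game whose costs are smooth, convex in each player's own action, and separately normalized. With an exact potential, polynomially many gradient steps suffice. We prove that no randomized algorithm achieves this for ordinal or weighted potentials. For four-player ordinal potential games of total dimension $n$, and every $\epsilon$ below an absolute constant, $\epsilon^{-\Omega(n)}$ queries are necessary, even if queries provide exact best responses. Exhaustive search is thus optimal up to the constant in the exponent. With two players and dimension at most $1/\epsilon$, $2^{\epsilon^{-\Omega(1)}}$ queries are necessary. For weighted potential games with $N$ players, unrestricted weights, and dimension polynomial in $N\log(1/\epsilon)$, every protocol must exchange $\epsilon^{-\Omega(N)}$ bits. Conversely, an event-triggered asynchronous gradient descent needs only $\epsilon^{-O(N)}$ transmissions, whatever the weights and the dimension. In the lower bounds, each cost is strongly convex in the player's own action, but the potential is not convex.**

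## I. Introduction

Potential games [1] are a standard model for multi-agent optimization, since all selfish updates decrease one common function. The potential is exact, weighted or ordinal according to whether it reproduces a player's cost differences exactly, up to a factor, or only in sign. Varma, Veetaseveera, Postoyan and Morărescu [2] consider ordinal potential games with convex costs and propose a distributed asynchronous gradient descent (DAGD). They compare its running time by simulation with that of the asynchronous best response dynamics (ABRD) and of a distributed synchronous gradient descent (DSGD). This raises the question of how fast any algorithm can be on these games.

With an exact potential, a telescoping argument gives a bound that is polynomial in the number of players and in $1/\epsilon$, and independent of the dimension. One might hope for the same in the two wider classes. A weighted potential game is just a rescaled exact one, and an ordinal potential already constrains the cross-derivatives of the costs at interior equilibria [3]. However, the results we know on convergence to a Nash equilibrium (NE) under an ordinal potential are asymptotic [2], [4], [5].

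Existing lower bounds do not settle the question. The exponential bounds for fixed points and equilibria in [6]–[8] concern problems with no potential. The results in [9], [10] concern pure equilibria of finite games, and do not apply once the action sets are convexified. The bounds in [11] concern a particular family of dynamics. The closest result is [12], where $2^{\Omega(\sqrt N)}$ bits are shown to be necessary to find a mixed NE of an $N$-player potential game. It requires an exponentially small error, as any such result must when the potential is exact.

In this paper, we separate the three classes at *constant* accuracy. Weighted potential games have a cost that is exponential in the number of players, and an event-triggered DAGD attains it up to the constant in the exponent. Ordinal potential games have a cost that is exponential in the dimension, already with four players. For two players, we rule out any bound that is polynomial in the dimension and $1/\epsilon$.

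We borrow several ideas: hidden paths with a forward and a backward lane [6], [7], imitating players [13], gates that reveal one hidden direction at a time [14], geometrically scaled players [9], and actions that report private data [8], [10], [12]. The main new step makes a player feel a slope of constant size along an exponentially long valley, in which the potential is almost flat. Its level sets are modeled on the Reeb component of foliation theory [15].

Section II describes the games and the algorithms allowed. Section III contains the upper bound and the three lower bounds. Section IV draws the consequences for running times, and Section V concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The symbols $c,C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. We fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Auxiliary symbols are local to each subsection.

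## II. Problem statement

### A. Game model

Player $i\in\mathcal N:=\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ and pays $J_i(x)$, where $x=(x_i,x_{-i})\in\mathcal X:=\prod_i\mathcal X_i$. The total dimension is $n:=\sum_i n_i$.

*Definition 1 (Potentials):* A continuous $\phi:\mathcal X\to\mathbb R$ is an *ordinal potential* if, for all $i$, $x$ and $x_i'$, the differences
$$\phi(x)-\phi(x_i',x_{-i})\quad\text{and}\quad J_i(x)-J_i(x_i',x_{-i})$$
have the same sign. It is a *weighted potential* if the first equals $w_i$ times the second, for constants $w_i>0$. It is *exact* if all $w_i=1$. □

*Definition 2 ($\epsilon$-NE):* A profile $x$ is an *$\epsilon$-NE* if $J_i(x)\le J_i(x_i',x_{-i})+\epsilon$ for all $i$ and all $x_i'\in\mathcal X_i$. □

We use the setting of [2], normalized so that $\epsilon$ has the same meaning for every player.

*Assumption 1:* Each $\mathcal X_i$ is compact and convex with diameter at most $1$. Each $J_i$ is $C^2$ and convex in $x_i$, with $|\nabla J_i|\le1$ and $\|\nabla^2J_i\|\le1$, derivatives being taken in all variables. □

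The games in our lower bounds satisfy more.

*Assumption 2:* The costs and the potential are $C^\infty$, and $\nabla_i^2J_i\succeq\mu I$. Here $\mu>0$ is an absolute constant, fixed by the constructions below. □

We will use the following fact. If $x$ is an $\epsilon$-NE with $\epsilon\le1$, and $\|\nabla_i^2J_i\|\le L$, then the deviation $x_i+\sqrt\epsilon(x_i'-x_i)$ shows that
$$\nabla_iJ_i(x)\cdot(x_i'-x_i)\ge-\sqrt\epsilon\,\big(1+\tfrac L2|x_i'-x_i|^2\big)\quad\text{for all }x_i'\in\mathcal X_i.\tag{1}$$

### B. Queries and communication

*Definition 3 (Query algorithm):* A *query* at $x\in\mathcal X$ returns, for every $i$, the value and all derivatives of $J_i$ at all points $(x_i',x_{-i})$, $x_i'\in\mathcal X_i$. A *query algorithm* knows the action sets, makes adaptive queries, and outputs a profile. □

One query therefore allows every player to take any number of gradient steps, or to compute an exact best response.

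*Definition 4 (Protocol):* In a *protocol*, each player knows the action sets and its own entire cost function. The players broadcast bits, with unlimited local computation, and each outputs its own action. □

Both may use shared randomness. They *solve* a class of games if, on each game of the class, they output an $\epsilon$-NE with probability at least $2/3$. Queries and bits are counted in the worst case. The next lemma is a standard argument, see e.g. [14].

*Lemma 1:* Let an instance be determined by independent random variables $u_1,u_2,\dots$, and call some instances admissible. Suppose that, for each $q\le S$ and each query $x$, there is an event $E_q(x)$ such that

1) $\Pr(E_q(x)\mid u_1,\dots,u_{q-1})\le p$;
2) on admissible instances outside $E_q(x)$, the answer to $x$ is a function of $x,u_1,\dots,u_q$.

Call the $q$-th query $x^q$ of an algorithm *lucky* if $E_q(x^q)$ occurs. Then the probability that the instance is admissible and one of the first $S$ queries is lucky is at most $Sp$. □

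*Proof:* Run the algorithm with its $q$-th query answered by the function in item 2), extended arbitrarily. Then $x^q$ depends only on the coins and on $u_1,\dots,u_{q-1}$, so it is lucky with probability at most $p$. On an admissible instance, this run agrees with the true one up to the first lucky query. ■

## III. Main results

### A. An event-triggered DAGD

Let $\hat f_i(x):=\mathbf P_{\mathcal X_i}(x_i-\nabla_iJ_i(x))$ be the projected gradient step. Let $i_k$ be the player active at iteration $k$, and suppose that any $K$ consecutive iterations activate all players. We add one test to the DAGD of [2].

> **Algorithm 1: The event-triggered DAGD**
>
> **Data:** $x\in\mathcal X$, $\epsilon\in(0,1]$, and integers $M_i\ge1$.
>
> At iteration $k$, with $i=i_k$:
> - **if** $|\hat f_i(x)-x_i|>\epsilon/2$, apply $x_i\leftarrow\hat f_i(x)$ $M_i$ times and transmit $x_i$;
> - **else** stay silent.
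>
> Stop after $K$ consecutive silent iterations.

*Theorem 1:* In a weighted potential game satisfying Assumption 1, Algorithm 1 stops at an $\epsilon$-NE after fewer than $(40/\epsilon^2)^N$ transmissions. If the potential is exact, there are at most $8N/\epsilon^2$ transmissions. □

*Proof:* Put $x_i^+:=\hat f_i(x)$. The projection inequality reads $\nabla_iJ_i(x)\cdot(x_i^+-x_i')\le(x_i-x_i^+)\cdot(x_i^+-x_i')$ for $x_i'\in\mathcal X_i$. With Assumption 1, it gives
$$J_i(x)-J_i(x_i',x_{-i})\le2|x_i^+-x_i|,\qquad J_i(x)-J_i(x_i^+,x_{-i})\ge\tfrac12|x_i^+-x_i|^2 .$$
Hence the algorithm can only stop at an $\epsilon$-NE, and each transmission lowers the sender's cost by at least $\eta:=\epsilon^2/8$. Changing $x_i$ changes $\phi$ by at most $w_i$, which settles the exact case.

In general, order the players so that $w_1\ge\dots\ge w_N$, and put $t_i:=\sum_{j\ge i}w_j$, with $t_{N+1}=0$. Call $i$ a *cut* if $t_{i+1}\le\eta w_i/4$. Split $\mathcal N$ into groups $\{a,\dots,b\}$ in which only $b$ is a cut. If $i$ is not a cut, then $t_i\le(5/\eta)t_{i+1}$. Thus $t_a\le\frac54(5/\eta)^{b-a}w_b$.

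Let $\phi_b$ be $\phi$ with the actions of the players $j>b$ frozen at their initial values, so that $|\phi-\phi_b|\le t_{b+1}$. Moves of these players do not affect $\phi_b$. Each move within the group lowers it by at least $\eta w_b-2t_{b+1}\ge\eta w_b/2$. While no player $j<a$ moves, $\phi_b$ varies by at most $t_a$, so the group moves at most $\frac12(5/\eta)^{b-a+1}$ times.

If $k_b$ is the total number of moves of players $1,\dots,b$, we deduce $1+k_b\le(5/\eta)^{b-a+1}(1+k_{a-1})$. Multiplying over the groups gives $1+k_N\le(5/\eta)^N$. ■

*Remark 1:* Rounding each new action to a fixed $\epsilon^2/16$-net of $\mathcal X_i$ only halves $\eta$. With a round-robin order and $\epsilon\le1/2$, this gives a protocol using $O(n\log(1/\epsilon))\,(80/\epsilon^2)^N$ bits, counting one bit per silence. □

### B. Ordinal potential games with four players

Player 1 chooses a position and player 3 a height. Players 2 and 4 imitate them. At low heights the position is drawn to the origin, where the height is pushed up. At the top, the position is driven along a long random curve.

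Fix integers $d\ge10$ and $R$, with $R$ larger than a suitable absolute constant. Let $S:=\lfloor R^{d/4}\rfloor$.

*The curve.* Fix a smooth simple closed curve $\pi:\mathbb R\to\mathbb R^2$ with unit speed and period $4$, such that $\pi(s)=(s,0)$ for $|s|\le1/4$. Then $|\pi(s)-\pi(s')|\ge c|s-s'|$ when $|s-s'|\le2$. Let $u_1,\dots,u_{S+1}$ be independent and uniform in the unit ball of $\mathbb R^{d-2}$. With $b(s):=\beta(3-4|s|)$, define
$$\gamma(s):=R\Big(\pi(s/R),\ \sum_{t=1}^{S+1}b(s/R-t)\,u_t\Big),\qquad s\in[-R,(S+1)R].$$
We have $|\gamma|\le3R$ and $1\le|\gamma'|\le C$, and the derivatives of orders 2 to 4 are $O(1/R)$. Also, $\gamma(s)=(s,0,\dots,0)$ for $|s|\le R/4$.

If $t\ge1$ is an integer nearest to $s/R$, then $b(s/R-t)=1$. So, for any point $z$ that does not depend on $u_t$, conditionally on the other $u_{t'}$,
$$\Pr(|\gamma(s)-z|\le a)\le(a/R)^{d-2}.\tag{2}$$
Call $\gamma$ *admissible* if $|\gamma(s)-\gamma(s')|>20$ whenever $s-s'>2R$. Rounding $s$ up and $s'$ down to integers and applying (2), we get
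$$\Pr(\gamma\text{ is not admissible})\le9S^2R^2(C/R)^{d-2}.\tag{3}$$

Let $\gamma$ be admissible, let $\Gamma:=\gamma([-3,SR+3])$, and let $U$ be the open $10$-neighborhood of $\Gamma$. For $z\in U$, the parameters with $|z-\gamma(s)|\le10$ are within $2R$ of each other, hence within $C$. On their convex hull, the second derivative of $|z-\gamma(s)|^2$ is at least $1$. This function thus has a unique minimizer $s(z)$, and we denote its minimum by $r(z)$. By the implicit function theorem, both are smooth, with
$$\nabla r=2(z-\gamma),\qquad\nabla s=\frac{\gamma'}{|\gamma'|^2-(z-\gamma)\cdot\gamma''},$$
where $\gamma$ and its derivatives are evaluated at $s(z)$. The first and second derivatives of $r$ and $s$ are $O(1)$, and
$$\nabla r\perp\nabla s,\qquad|\nabla r|=2\sqrt r,\qquad|\nabla s|\ge c.\tag{4}$$
Along the straight part of the curve, $r+s^2=|z|^2$.

*The landscape.* Fix smooth functions as follows, using transition pieces that do not depend on $d$ or $R$.

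- $m_0(p)=p-3$ for $p\le6$, $m_0(p)=4-1/p$ for $p\ge7$, and $m_0'>0$.
- $m_1(p)=p$ for $p\le3$, $m_1(p)=4$ for $p\ge5$, and $m_1'\ge0$.
- $e_1(s)=s^2-3$ for $s\le3/2$. It is nondecreasing for $s\ge0$, equals $0$ on $[2,SR]$, and equals $5$ for $s\ge SR+3$.
- $e_2=e_1$ outside $[-\sqrt{7/2},2]$, and $e_2$ is nonincreasing on $(-\infty,2]$.

For a height $h\in[0,5]$, put
$$\lambda:=\beta(h-1),\quad\nu:=\beta(h-2)-\tfrac12,\quad\xi:=\beta(h-3),\quad\sigma:=1-2\xi,$$
and $e(s,h):=(1-\xi)e_1(s)+\xi e_2(s)$. Define
$$D(z,h):=4-m_1\big(r(z)+e(s(z),h)\big)$$
on $U$, and $D:=0$ elsewhere. This function is nonnegative and supported within distance $3$ of $\Gamma$, so it is smooth. Finally, let
$$f(z,h):=(1-\lambda)\,m_0(|z|^2)+\lambda\,(4-D(z,h)).$$
We have $f\ge-3$, and $f$ is $O(1)$ together with its first and second derivatives.

*The game.* Players 1 and 2 choose $y$ and $y'$ in the ball of radius $4R$ of $\mathbb R^d$ centered at the origin. Players 3 and 4 choose $h$ and $h'$ in $[0,5]$. Define
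$$P:=f(y,h)+\lambda\,\beta(2|y-y'|^2-1)\,D(y,h)+K_1|y-y'|^2 .$$
The middle term removes the dependence on $\gamma$ when $|y-y'|\ge1$. If $P<3/2$, then $y$ is within distance $3$ of $\Gamma$ and $|y-y'|\le3/\sqrt{K_1}$. For large $K_1$, the middle term then vanishes and the segment $[y,y']$ lies in $U$.

Let $g(p):=\beta(4-4|p|)$, which equals $1$ on $[-\frac34,\frac34]$ and $0$ outside $(-1,1)$. Let $\Psi_t$ be the flow of $\dot p=g(p)$. Each $\Psi_t$ is strictly increasing and fixes all points outside $(-1,1)$. On $\{P<3/2\}$, set
$$Q:=\Psi_{\sigma s(y)}(P),\qquad J_1:=\Psi_{\sigma(s(y)-s(y'))}(P).$$
On $\{P>1\}$, set $Q:=J_1:=P$. These definitions agree on the overlap.

Let $\rho(p):=\beta(p-1)-\beta(-1-p)$, which vanishes on $[-1,1]$. Let $H$ satisfy $H'(h)=-K_2\exp(K_2h)\nu(h)$. The potential and the other costs are
$$\phi:=K_3(h-h')^2+H(h)+\exp(K_2h)\rho(P)+\eta Q,\tag{5}$$
$$J_2:=|y-y'|^2,\qquad J_3:=\phi,\qquad J_4:=(h-h')^2 .$$
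Here $K_1,K_2,K_3$ are large absolute constants, chosen in this order. We take $\eta>0$, depending only on $d$ and $R$, so small that the first and second derivatives of $\eta Q$ have norm at most $1$.

*Lemma 2:* The function $\phi$ is an ordinal potential. Moreover, $|\nabla J_i|\le CR$, $\|\nabla^2J_i\|\le C$ and $\nabla_i^2J_i\succeq I$ for all $i$. □

*Proof:* The potential property is immediate for players 3 and 4. When only $y'$ varies, $\phi$ is strictly increasing in $P$, and $P$ is strictly increasing in $J_2$.

Let only $y$ vary. We always have $\rho(P)=\rho(J_1)$. If $y'\in U$, the group property of the flow gives $Q=\Psi_{\sigma s(y')}(J_1)$ for all $y$. If $y'\notin U$, then $Q=J_1=P$ for all $y$. In both cases, $\phi$ is a strictly increasing function of $J_1$.

Next, $\nabla_y^2P=2K_1I+O(1)$. On $\{P<3/2\}$, put $t:=\sigma(s(y)-s(y'))$ and write $J_1=P+t\,\Xi(t,P)$, where $\Xi(t,p):=\int_0^1g(\Psi_{at}(p))\,da$. There, with constants independent of $K_1$, we have $t=O(K_1^{-1/2})$ and $\nabla P=O(K_1^{1/2})$. The derivatives of $t$ and $\Xi$ up to order two are $O(1)$. Hence
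$$\nabla_y^2J_1=2K_1I+O(K_1^{1/2})\succeq I.$$

The upper bounds follow from the same expressions, noting that $\nabla P$ is bounded wherever $\rho'(P)\neq0$. A large $K_3$ gives $\partial_h^2J_3\ge1$. ■

*Lemma 3:* There is $c>0$ such that, at every $cR^{-6}$-NE, $y$ is within distance $3$ of some $\gamma(s)$ with $s>SR$. □

*Proof:* Consider a $\delta^2$-NE, where $\delta$ is a small multiple of $R^{-3}$. The costs of players 2 and 4 give $|y-y'|\le\delta$ and $|h-h'|\le\delta$. Write $f=f(y,h)$. Since $\partial_hP=O(1)$, differentiating (5) gives, for large $K_2$ and small $\delta$,
$$\Big|\frac{\partial_hJ_3}{K_2\exp(K_2h)}-\big(\rho(f)-\nu\big)\Big|\le\frac18 .$$
By (1), $\rho(f)\le\nu+\frac14$ if $h\ge1$, and $\rho(f)\ge\nu-\frac14$ if $h\le4$. Therefore
$$\begin{aligned}&f>-2\ \text{ if }h\le4,&&f<-1\ \text{ if }1\le h\le2,\\&f<2\ \text{ if }h\ge1,&&f>1\ \text{ if }3\le h\le4.\end{aligned}\tag{6}$$
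For player 1, evaluating at $y'=y$ and using Lemma 2 gives
$$\nabla_yJ_1=G+O(\delta),\qquad G:=\nabla_yf+\sigma g(f)\nabla s,$$
where the last term is absent if $|f|\ge1$.

Suppose first that $h\le2$. We claim that $f(\cdot,h)=m_0(|\cdot|^2)$ near $y$. This is clear for $h\le1$. For $1\le h\le2$, both $m_0(|z|^2)$ and $4-D$ equal $|z|^2-3$ when $|z|\le3/2$, and both are at least $-3/4$ otherwise. So the claim follows from $f<-1$.

Now $f>-2$ gives $|y|>1$. If $g(f)\ne0$, then $G\cdot y/|y|\ge2|y|-1\ge1$. Otherwise, $G\cdot y/|y|=2m_0'(|y|^2)|y|\ge cR^{-3}$. A unit step toward the origin contradicts (1).

Thus $h>2$. As $f<2$, we have $f=r+e(s,h)$ near $y$, and $r<9$. Hence
$$G=\nabla r+\kappa\nabla s,\qquad\kappa:=\partial_se+\sigma g(f).$$
Suppose that $s=s(y)\le SR$. We show, using (6), that $r<1/4$ implies $|\kappa|\ge1/2$.

1) Let $2<h\le3$, so that $e=e_1$ and $\sigma=1$. If $s\le3/2$, then $f>-2$ gives $s^2>3/4$, so $|\kappa|\ge\sqrt3-1$. If $s>3/2$, then $|f|\le3/4$ and $e_1'\ge0$, so $\kappa\ge1$.
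2) Let $3<h\le4$. Then $f>1$, so $g(f)=0$ and $e>3/4$. This forces $s<-\sqrt{7/2}$, and $\kappa=2s<-1$.
3) Let $h>4$, so that $e=e_2$ and $\sigma=-1$. If $s<-\sqrt{7/2}$, then $\kappa\le2s<-1$. Otherwise $0\le f\le3/4$ and $e_2'\le0$, so $\kappa\le-1$.

By (4), $|G|\ge c$ whatever the value of $r$. The unit step $-G/|G|$ is feasible, which contradicts (1). Hence $s(y)>SR$. ■

*Theorem 2:* There is an absolute constant $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$ and all even $n\ge22$. Every query algorithm solving the four-player ordinal potential games of dimension $n$ under Assumptions 1–2 makes at least $\epsilon^{-n/100}$ queries. □

*Proof:* Let $n=2d+2$. Divide all actions by $8R$ and all costs by $CR^2$. By Lemma 2, Assumptions 1–2 then hold. Take $R:=\lfloor(c/\epsilon)^{1/8}\rfloor$, so that Lemma 3 applies to every $\epsilon$-NE of the rescaled game. For small $\epsilon_0$, we have $R\ge\epsilon^{-1/9}$ and $S\ge\epsilon^{-n/100}$.

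In the original units, let $E_q(x)$ be the event that $y$ or $y'$ is within distance $5$ of some $\gamma(s)$ with $s>qR$. The answer to a query depends only on the parametrized part of $\gamma$ within distance $5$ of $y$ and $y'$. Outside $E_q(x)$, this part is determined by $u_1,\dots,u_q$. By (2), Lemma 1 applies with $p=6SR(C/R)^{d-2}$. Since $d\ge10$, the sum of $Sp$ and (3) is at most
$$15S^2R^2(C/R)^{d-2}\le15\,(CR^{-1/10})^d\le\tfrac1{10}.$$

Suppose that $S-1$ queries suffice, and regard the output as the $S$-th query. By Lemma 3, a correct output is lucky. So the probability that $\gamma$ is admissible and the output is correct is at most $\frac1{10}$. It must be at least $\frac23\cdot\frac9{10}$, a contradiction. ■

*Remark 2:* Since $J_3=\phi$, Theorem 2 remains true if queries also return the value and the derivatives of the potential. □

### C. Ordinal potential games with two players

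We now build a function $\Phi$ whose slope stays comparable to a scale $w$. This scale varies over an exponential range, but $\log w$ has polynomially bounded derivatives.

Take a complete binary tree with internal nodes at depths $1,\dots,m$ and leaves at depth $m+1$. Number the internal nodes $1,\dots,S:=2^m-1$ from left to right, each node coming between its two subtrees. Give them independent keys $u_v$, uniform on the unit sphere of $\mathbb R^d$, with $d:=1000m$. Let $z=(z_1,\dots,z_m)$ range over the product $\mathcal Z$ of $m$ unit balls. For $v$ at depth $k$, put $a_v:=u_v\cdot z_k$.

Let $W$ be a large absolute constant and $\tau:=W^{-m-1}$. Define
$$\theta(a):=\beta(5a-2),\qquad\varphi(a):=\tau^{1-\beta(10a-3)\beta(7-10a)}-\tau,\qquad\psi(a):=\int_0^a\varphi .$$
Thus $\varphi$ vanishes outside $(0.3,0.7)$ and equals $1-\tau$ on $[0.4,0.6]$. Also $|\varphi'|,|\varphi''|\le Cm^2(\varphi+\tau)$.

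For a leaf $v$, let $v^+$ be the last node at which the path to $v$ turns left. Put $w_v:=\tau$ and $\Phi_v:=-\tau(1+a_{v^+})$, with $\Phi_v:=0$ for the rightmost leaf. For an internal node $v$ at depth $k$, with left child $v'$ and right child $v''$, put
$$\begin{aligned}\Phi_v&:=-W^{-k}\psi(a_v)+(1-\theta(a_v))\Phi_{v'}+\theta(a_v)\Phi_{v''},\\w_v&:=W^{-k}\varphi(a_v)+(1-\theta(a_v))w_{v'}+\theta(a_v)w_{v''}.\end{aligned}$$
Let $\Phi$ and $w$ be the functions at the root. Then $-1\le\Phi\le0$ and $\tau\le w\le1$.

*Lemma 4:* The first and second derivatives of $\Phi$ and $w$ have norm at most $Cm^2w$. If $a_S(z)\le0.6$, there is $z'\in\mathcal Z$ with $\nabla\Phi(z)\cdot(z'-z)\le-w(z)/8$. □

*Proof:* By induction from the leaves, $|\Phi_v|$ and $w_v$ are at most $3W^{-k}$ at depth $k$. Their first and second derivatives are $O(m^2W^{-k})$.

Walk down from the root, turning left if $a_v<0.4$ and right if $a_v>0.6$. Stop at the first node with $a_v\in[0.4,0.6]$, or at a leaf. Let $v^*$ be the final node and $k^*$ its depth. Near $z$, summing over the nodes strictly above $v^*$,
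$$\Phi=\Phi_{v^*}-\sum W^{-k}\psi(a_v),\qquad w=w_{v^*}+\sum W^{-k}\varphi(a_v).$$
As $w_{v^*}(z)\ge W^{-k^*}/2$, the derivative bounds follow.

Obtain $z'$ by setting $z_k':=u_v$ for each internal node $v$ visited. Then $a_v$ increases at rate $1-a_v$, which is at least $0.3$ wherever $\varphi(a_v)\neq0$. Let $\Sigma$ be the sum of $W^{-k}\varphi(a_v)$ over these nodes.

If $v^*$ is a leaf, it is not the rightmost one. The derivative of $\Phi$ is then at most $-0.3\Sigma-0.6\tau$, and $w=\Sigma+\tau$. Otherwise, the derivative is at most $-0.3\Sigma+CW^{-k^*-1}$, with $C$ independent of $W$. In this case $\Sigma\ge W^{-k^*}/2$ and $w\le\Sigma+3W^{-k^*-1}$, so a large $W$ suffices. ■

*Theorem 3:* There are absolute constants $\epsilon_0,c>0$ such that, for $\epsilon\in(0,\epsilon_0]$, every query algorithm solving the two-player ordinal potential games of dimension at most $1/\epsilon$ under Assumptions 1–2 makes at least $2^{\epsilon^{-c}}$ queries. □

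*Proof:* The players choose $y,y'\in\mathcal Z$. With $\Delta:=|y-y'|$ and $\chi:=\beta(2-200\Delta^2)$, define
$$\phi:=\chi\Phi(y)+w(y)^\chi\big(e^{K_1\Delta^2}-1\big),\qquad J_1:=\log\Big(1+\frac{\phi-\Phi(y')}{w(y')}\Big),\qquad J_2:=K_1\Delta^2 .$$
For fixed $y$, $\phi$ is strictly increasing in $\Delta$, since $\Phi\le0$ and $w\le1$. So $\phi$ is an ordinal potential, provided that $J_1$ is well defined.

To check this, write $J_1=K_1\Delta^2+\Lambda+\log(1+Y)$, where
$$\Lambda:=\chi\log w(y)-\log w(y'),\qquad Y:=e^{-K_1\Delta^2}Z,\qquad Z:=\frac{w(y')-w(y)^\chi+\chi\Phi(y)-\Phi(y')}{w(y)^\chi}.$$
Let $L:=Cm^6$. By Lemma 4, the first and second derivatives of $\Lambda$ are at most $L$. Those of $Z$ are at most $Le^{L\Delta}$. Indeed, when $200\Delta^2\le1$, we have $\chi=1$, and $w$ varies by a factor at most $e^{Cm^2\Delta}$ along $[y,y']$. For larger $\Delta$, the bound $1/w\le e^{Cm}$ suffices.

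As $Z=0$ for $y=y'$, we also have $|Z|\le L\Delta e^{L\Delta}$. For $K_1\ge L^2$, we have $e^{L\Delta-K_1\Delta^2}\le2e^{-K_1\Delta^2/2}$, and hence
$$|Y|\le CL/\sqrt{K_1},\qquad|\nabla Y|\le CL,\qquad\|\nabla^2Y\|\le CL\sqrt{K_1}.$$
Take $K_1$ to be a large constant multiple of $L^2$. Then $|Y|\le1/2$, so $J_1$ is well defined. Moreover, $\nabla_i^2J_i\succeq K_1I$, $\|\nabla^2J_i\|\le CK_1$ and $|\nabla J_i|\le CK_1\sqrt m$.

At a $\delta^2$-NE, $\Delta\le\delta$, so $\nabla_yJ_1=\nabla\Phi(y)/w(y)+O(K_1\delta)$. For $\delta=c/(K_1m)$, (1) and Lemma 4 force $a_S(y)>0.6$, hence $a_S(y')>0.1$.

Let $E_q(x)$ be the event that $a_v(y')>0.1$ for some $v\ge q$. The standard bound $\Pr(u_v\cdot z_k>t)\le e^{-dt^2/2}$ gives $p=2^me^{-5m}$. A query depends only on $\Phi$ and $w$ within distance $0.1$ of $y'$. Outside $E_q(x)$, the functions $\theta,\varphi,\psi$ of $a_v$ vanish there for all $v\ge q$, and only leaves with $v^+\le q$ contribute.

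Thus Lemma 1 applies, with all instances admissible and $Sp<1/2$. A correct output, regarded as the $S$-th query, is lucky. So at least $S=2^m-1$ queries are needed.

Finally, divide the actions by $2\sqrt m$ and the costs by $CK_1m$. Assumptions 1–2 then hold, the required accuracy is at least $m^{-C}$, and $n=2000m^2$. Taking $m$ to be a small power of $1/\epsilon$ concludes the proof. ■

### D. Weighted potential games

We reduce from a problem between two parties, Alice and Bob, each of whom simulates half of the players.

*The two-party problem.* Nodes are now words $v\in\{1,2\}^k$ of depth $|v|=k\le m$, and the root is $\varnothing$. Each node of depth less than $m$ has three *events*. We list them recursively: $(v,0)$, the events of the subtree $v1$, then $(v,1)$, the events of the subtree $v2$, then $(v,2)$. Number them $0,\dots,S$ in this order, so that $2^m\le S\le3\cdot2^m$.

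Let $\omega_1,\dots,\omega_S\in\{0,1\}^{m+5}$ be passwords, with $\omega_0=\omega_{S+1}=0$. Form a table with one row for each pair $(t,\omega)$, $0\le t\le S$. This row contains $(1,\omega_{t+1})$ if $\omega=\omega_t$, and zeros otherwise. The task is to find $\omega_S$.

We use the following consequence of the lifting theorem in [16]. Take a search problem on $B$ bits, with $B$ large. Represent each bit as the inner product modulo 2 of two strings of length $\lceil C\log B\rceil$, one held by each party. If a randomized protocol solves the resulting problem with $q$ bits and error at most $1/3$, then a randomized algorithm solves the original problem by reading $O(q+1)$ bits, with error at most $1/2$.

We share the table in this way. Each party then holds a *share* of $O(m^2)$ bits for each row.

*Lemma 5:* For large $m$, Alice and Bob must exchange at least $c2^m$ bits for Alice to learn $\omega_S$ with probability $2/3$. □

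*Proof:* Draw the passwords uniformly and independently. For a read in row $(t,\omega)$, let $E_q$ be the event that $t\ge q$ and $\omega=\omega_t$. Lemma 1 applies with $p=2^{-m-5}$. So fewer than $S$ reads find $\omega_S$ with probability at most $3/32$. Alice can announce her answer with $m+5$ bits, and the lifting theorem concludes. ■

*The landscape.* Assign a unit vector $\mathbf c(\cdot)\in\mathbb R^d$ to each pair $(t,\omega)$ with $t\le S+1$, and to each pair formed by a row index and a possible share. By a volume argument, these codewords can be taken at mutual distance at least $1$ with $d=O(m^2)$. Put $u_t:=\mathbf c(t,\omega_t)$.

There are $3m$ *registers* $z_{k,j}$, with $0\le k<m$ and $j\in\{0,1,2\}$, each in the unit ball. Event $t=(v,j)$ uses register $z_{|v|,j}$, and we write $a_t=a_{v,j}:=u_t\cdot z_{|v|,j}$.

Let $\theta(a):=\beta(500a-496)$, which rises from $0$ at $0.992$ to $1$ at $0.994$. Let $\psi$ vanish for $a\le0.99$, with $\psi'(a)=(1+\max\theta')\beta(500a-495)$. A register whose inner product with a codeword is at least $0.99$ lies within distance $0.15$ of it.

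With $\theta_t:=\theta(a_t)$, define the gates
$$\Gamma_\varnothing:=1,\qquad\Gamma_{v1}:=\theta_{v,0}(1-\theta_{v,1}),\qquad\Gamma_{v2}:=\theta_{v,0}\theta_{v,1}(1-\theta_{v,2}).$$
For a node $v=\bar vi$ with parent $\bar v$, put
$$F_v:=a_{v,0}+\sum_{j=0}^2\psi(a_{v,j})+\theta_{v,2}\,a_{\bar v,i}\ \text{ if }|v|<m,\qquad F_v:=a_{\bar v,i}\ \text{ if }|v|=m.$$
For the root, use the first formula without its last term. With $W$ a large absolute constant, let
$$\Phi:=-\sum_vW^{-|v|}\,\Gamma_vF_v .$$
Terms of depth $k$ involve only the registers of levels $k-1$ and $k$. Near any point, at most two of them are nonzero.

*Lemma 6:* If $a_S<0.994$, there is an event $t=(v,j)$ such that the derivative of $\Phi$ in the register $z_{|v|,j}$, along $u_t-z_{|v|,j}$, is at most $-cW^{-|v|}$. □

*Proof:* Call a node $v$ of depth $k<m$ *current* if $\Gamma_v=1$, the other gates of depth $k$ vanish, and $a_{v,2}<0.994$. The root is current.

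Given a current node, let $j$ be the least index with $a:=a_{v,j}<0.994$. Move the register of $(v,j)$ as in the statement, so that $a$ increases at rate $1-a\ge0.006$. Only terms of depths $k$ and $k+1$ vary. At depth $k$, only $F_v$ contributes, and its derivative is nonnegative by the choice of $\psi$.

If $j=0$ or $a\ge0.992$, this derivative is at least $0.006$. For large $W$, it dominates the terms of depth $k+1$, and we are done.

Otherwise, $j\ge1$ and $a<0.992$. Then $\Gamma_{vj}=1$, the other gates of depth $k+1$ vanish, and this persists under a small move. If $vj$ has depth $m$, or if $a_{vj,2}\ge0.994$, then $F_{vj}$ increases at rate $1-a$. The derivative of $\Phi$ is then at most $-0.006\,W^{-k-1}$. In the remaining case, $vj$ is current, and we repeat the argument one level down. ■

*Theorem 4:* There are absolute constants $\epsilon_0,c,C>0$ such that the following holds for all $N\ge2$ and $\epsilon\in(0,\epsilon_0]$. Every protocol solving the $N$-player weighted potential games of dimension at most $C(N\log(1/\epsilon))^3$ under Assumptions 1–2 uses at least $\epsilon^{-cN}$ bits. This holds even if each cost depends on at most six players. □

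*Proof:* Take $m:=\ell\lfloor N/2\rfloor$, with $\ell$ chosen below. If $N$ is odd, the last player is isolated from the others.

*Step 1: a public version of $\Phi$.* Let $\zeta(z):=\beta(4-10|z|)$. If Alice's share of row $r$ is $s_r$, put
$$A(z):=\sum_r\zeta(z-\mathbf c(r))\,\mathbf c(r,s_r).$$
Define $A'$ likewise from Bob's shares. Define also the public map
$$D(\alpha,\alpha'):=\sum_{r,s,s'}\zeta(\alpha-\mathbf c(r,s))\,\zeta(\alpha'-\mathbf c(r,s'))\,o(r,s,s').$$
Here, for $r=(t,\omega)$, we set $o(r,s,s'):=\mathbf c(t+1,\omega')$ if the shares $s,s'$ represent $(1,\omega')$, and $o(r,s,s'):=0$ otherwise. Each sum has terms with disjoint supports. So these maps take values in the unit ball, and their first and second derivatives are $O(1)$.

Attach a vector $o$ to each register $z$. Obtain $\tilde\Phi(z,o)$ from $\Phi$ by two substitutions.

- Replace $\theta(a_t)$ by $|o|^2\sum_\omega\theta(\mathbf c(t,\omega)\cdot z)$, using the register of $t$. Do the same for $\psi(a_t)$.
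- In each linear factor $a_t$ with $t\ge1$, replace $u_t$ by the vector $o$ attached to the register of $t-1$.

Then $\tilde\Phi$ does not depend on the passwords, and locally it still has at most two nonzero terms per depth. In $\Phi$, every linear factor $a_t$ with $t\ge1$ is multiplied by $\theta_{t-1}$. Consequently, $\tilde\Phi(z,o)=\Phi(z)$ provided that every register within distance $0.15$ of some $\mathbf c(r)$ carries the vector $o(r,s_r,s'_r)$.

*Step 2: the game.* Split the levels into blocks $p=0,1,\dots$ of $\ell$ consecutive levels. Each block has two players. For each register of the block, Alice's player chooses $y,\alpha$ and Bob's player chooses $y',\alpha'$, all in the unit ball. With $D$ applied register by register, set
$$\phi:=\tilde\Phi\big(y,D(\alpha,\alpha')\big)+\sum_pW^{-p\ell}\sum_{\text{registers of }p}\Big(K_1|\alpha-A(y)|^2+K_1|\alpha'-A'(y')|^2+K_2|y-y'|^2\Big).$$
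The cost of a player in block $p$ is $W^{p\ell}$ times the sum of the terms that involve its action. So $\phi$ is a weighted potential. Each party knows the costs of its own players, and each cost involves at most three blocks.

The part of a cost that comes from $\tilde\Phi$ has first and second derivatives $O(1)$. The second derivative of $|\alpha-A(y)|^2$ along $(\dot y,\dot\alpha)$ is at least $|\dot\alpha|^2-C|\dot y|^2$. Choose $K_1$ and then $K_2$ to be large absolute constants. This gives $\nabla_i^2J_i\succeq I$, $\|\nabla^2J_i\|\le C$ and $|\nabla J_i|\le C\sqrt\ell$.

*Step 3: the equilibria.* Consider a $\delta^4$-NE with $\delta$ small. By (1), replacing one of the vectors by any point of the unit ball has directional derivative at least $-C\delta^2$. Apply this to the moves $\alpha\to A(y)$, $\alpha'\to A'(y')$ and $y'\to y$. For $K_1$ and $K_2$ large enough, we obtain in every register
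$$|\alpha-A(y)|,\quad|\alpha'-A'(y')|,\quad|y-y'|\ \le\ 0.1.\tag{7}$$

If $y$ is within distance $0.19$ of some $\mathbf c(r)$, then (7) makes $D$ locally constant and equal to $o(r,s_r,s'_r)$. By Step 1, the first term of $\phi$ therefore coincides with $\Phi(y)$ near the equilibrium. In particular, it does not depend on $\alpha,\alpha'$ there. The same three moves now show that the quantities in (7) are $O(\delta)$.

Hence, in each register of block $p$, the gradient in $y$ of the cost of Alice's player is $W^{p\ell}\nabla\Phi+O(\delta)$. If $a_S(y)<0.994$, Lemma 6 gives a move with derivative at most $-cW^{-\ell}+O(\delta)$. This is impossible when $\delta$ is a small multiple of $W^{-\ell}$. So $y_{0,2}$ is within distance $0.15$ of $u_S$, and Alice reads $\omega_S$ from her own output.

*Step 4: normalization.* Divide the actions by $2\sqrt{6\ell}$ and the costs by $C\ell$, so that Assumptions 1–2 hold. Step 3 applies whenever $\epsilon\le W^{-5\ell}$ and $\ell$ is large. Take $\ell:=\lfloor\log(1/\epsilon)/(5\log W)\rfloor$. The dimension is $O(m^3)$, and Lemma 5 gives the bound $c2^m\ge\epsilon^{-c'N}$ for an absolute $c'>0$. ■

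## IV. Performance evaluation

### A. Comparison of the three classes

Under Assumption 1, a minimizer of the potential is a NE, and each player's largest possible gain is a $2$-Lipschitz function of $x$. Querying an $\epsilon/2$-net of $\mathcal X$ therefore finds an $\epsilon$-NE with $(C\sqrt N/\epsilon)^n$ queries. Table I collects the bounds.

| Potential | Sufficient | Necessary |
|---|---|---|
| Exact, $N$ players | $8N/\epsilon^2$ transmissions | not studied here |
| Weighted, $N$ players | $(40/\epsilon^2)^N$ transmissions | $\epsilon^{-cN}$ bits |
| Ordinal, 2 players | $(C/\epsilon)^n$ queries | $2^{\epsilon^{-c}}$ queries |
| Ordinal, 4 players | $(C/\epsilon)^n$ queries | $\epsilon^{-n/100}$ queries |

TABLE I: Cost of reaching an $\epsilon$-NE. The lower bounds hold for $\epsilon\le\epsilon_0$, in the dimensions stated in Theorems 2–4.

For example, fix $\epsilon=\epsilon_0$ and $N=4$. A weighted potential game is solved with a constant number of queries in any dimension, whereas an ordinal one may need $2^{\Omega(n)}$.

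### B. Running time

In [2], a gradient step takes time $\tau_P$ and a transmission takes time $\tau_C$. One iteration of the DAGD, the ABRD or the DSGD can be simulated with one query. Suppose that their parameters and initial point are chosen without further knowledge of the costs. By Theorem 2, each of them then has worst-case running time at least $\tau_C\,\epsilon^{-n/100}$ on four-player ordinal potential games, even if $\tau_P=0$. Tuning the $M_i$, randomizing the update order or adding momentum cannot avoid this.

On weighted potential games, Algorithm 1 with a round-robin order runs in time at most
$$(40/\epsilon^2)^N\big((N+\max_iM_i)\tau_P+\tau_C\big),$$
without knowing the weights. By Remark 1 and Theorem 4, no protocol can improve the exponent of its communication cost by more than a constant factor.

## V. Conclusion

We have shown that exact, weighted and ordinal potential games with convex costs have different complexities at constant accuracy. Unrestricted weights make the communication exponential in the number of players, and an event-triggered DAGD matches this up to the constant in the exponent. An ordinal potential makes the number of queries exponential in the dimension with only four players.

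Several questions remain open. We have not determined the best constants in the exponents, nor the complexity at constant accuracy for two or three players. Theorems 2 and 3 concern queries, and we do not know whether they extend to protocols. Finally, our potentials are not convex, so the lower bounds do not cover the convex potentials for which [2] studies asymptotic stability.

## References

[1] D. Monderer and L.S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

[2] V.S. Varma, J. Veetaseveera, R. Postoyan, and I.-C. Morărescu. Distributed gradient methods to reach a Nash equilibrium in potential games. In *IEEE Conference on Decision and Control*, 2021.

[3] C. Ewerhart. Ordinal potentials in smooth games. *Economic Theory*, 70(4):1069–1100, 2020.

[4] S. Bervoets, M. Bravo, and M. Faure. Learning with minimal information in continuous games. *Theoretical Economics*, 15(4), 2020.

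[5] A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.

[6] M.D. Hirsch, C.H. Papadimitriou, and S.A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

[7] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *IEEE Symposium on Foundations of Computer Science*, 2016.

[8] Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. In *ACM Symposium on Theory of Computing*, 2017.

[9] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *ACM Symposium on Theory of Computing*, 2008.

[10] Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. In *ACM Symposium on Theory of Computing*, 2019.

[11] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

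[12] Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. In *IEEE Symposium on Foundations of Computer Science*, 2020.

[13] A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 70(1):4–11, 2010.

[14] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[15] G. Reeb. *Sur certaines propriétés topologiques des variétés feuilletées*. Hermann, 1952.

[16] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. *SIAM Journal on Computing*, 50(1):171–210, 2021.
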